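# Learning Probably Approximately Complete Action Models for Stochastic Worlds from Successes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a stochastic planning domain from a log that records only solved problems and the trajectories that solved them. Such a log overstates how reliable actions are, and no amount of it determines the transition probabilities. We show that it nevertheless suffices for planning in fully observed, finite-horizon domains with conjunctive preconditions.

Let $p$ be the probability that a run of the unknown demonstrator succeeds and is logged. Our learners never attempt an inapplicable action. With high probability over the log, they solve a new problem from the same distribution with probability at least $(1-\epsilon)p$, averaged over the problem and their own randomization. For independent effects, $\tilde O(|A||F|/\epsilon)$ logged trajectories suffice, where $A$ and $F$ are the actions and fluents. This is optimal up to logarithmic factors, which involve the horizon and, doubly logarithmically, a known lower bound on $p$. The learner runs in polynomial time given a planning oracle. For any class of $N$ action models that contains the true one, $O((\ln N+|A||F|)/\epsilon)$ trajectories suffice at constant confidence. This covers finitely described PPDDL domains with correlated, nested and conditional effects. The learned models do not certify their success probabilities, and we show that useful certificates cannot in general be obtained from such logs.

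## Introduction

A domain-independent planner needs an action model, and action models are hard to write, especially when effects are random. Juba and Stern (2022) showed how to learn one offline with guarantees. Their algorithm, SAM+, observes a demonstrator attempting random problems and estimates an interval for each effect probability. Policies computed from these intervals use only applicable actions, and succeed nearly as often as the demonstrator did. SAM+ assumes that fluents change independently. Deng and Juba (2026) obtain guarantees of this kind for actions with a constant number of correlated outcomes.

Both results treat the recorded transitions as a fair sample. In the deterministic theory from which they descend (Stern and Juba 2017), the input is a collection of *successful* plans. Plan libraries and curated demonstration sets are also of this kind. In a deterministic world, discarding failures does not distort the remaining transitions. In a stochastic world it does, because an action that rarely works appears in the log only when it worked. We will see that discarding one run in a hundred can lower the success rate obtained from SAM+ to 1%, although the demonstrator succeeds 99% of the time.

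This bias cannot be estimated away. The log does not distinguish a reliable action that was seldom tried from an unreliable one that was tried often. Nor can we simply copy the demonstrator, whose policy may be arbitrarily complex and who may never have faced the problem we are given.

We show that the demonstrator can still be matched. We assume full observability, a horizon $L$, conjunctive preconditions, and that each log entry includes its goal. The demonstrator's policy, the problem distribution, and the rule selecting which successes to keep are all unknown and arbitrary. The learner never interacts with the domain. Our results are as follows.

1. **Independent effects (Theorems 1–4).** The algorithm SAM-S draws an interval model with density proportional to
$$\prod_{\text{log entries}}\frac{\text{weight the model gives to the logged trajectory}}{\text{best success probability the model offers on that problem}} .$$
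This density is log-concave in the logarithms of the parameters, so it can be sampled with polynomially many calls to a planner. From $\tilde O(|A||F|/\epsilon)$ entries, planning in the sampled model succeeds with probability at least $(1-\epsilon)p$. The guarantee is multiplicative, so it remains meaningful when $p$ is exponentially small. The sample size is optimal up to logarithms.

2. **Arbitrary effects (Theorems 5–7).** A second algorithm gives the same guarantee for every finite class of models containing the true one, with a sample size logarithmic in the size of the class. For grounded PPDDL domains of bounded description length it runs in polynomial space. A version of the guarantee holds even when goals and demonstrators change adversarially.

Juba and Stern asked how rich a fragment of PPDDL can be learned. For applicability and completeness, the second result shows that no restriction on the effects is needed for polynomial sample complexity, even without failures in the data. Compared with SAM+, we give up two things. Learning now involves planning, and the learned probabilities need not bound the true ones. The second loss is unavoidable.

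## Background and Problem Definition

Let $F$ and $A$ be nonempty finite sets of Boolean fluents and actions. A state is a set containing one literal of each fluent. An action model $M$ gives each action $a$ a set of literals $\mathit{pre}_M(a)$, and transition probabilities $\Pr_M[s'\mid a,s]$ for the states $s\supseteq\mathit{pre}_M(a)$ where $a$ is applicable. The real model is $M^*$. A model has *independent effects* if, when $a$ is applied in $s$, the literals $\ell\notin s$ become true independently, with probabilities that depend only on $a$ and $\ell$.

A problem $\Pi=(s_I,G)$ consists of an initial state and a goal. A policy maps the history so far to a distribution over actions and the option to quit. An execution succeeds as soon as the goal holds. It fails if the policy quits, attempts an inapplicable action, or uses $L\ge1$ actions without reaching the goal.

Let $S(\Pi)$ be the set of sequences $T=(s_0,a_1,s_1,\dots,a_k,s_k)$ with $k\le L$ and $s_0=s_I$, in which $s_k$ is the only goal state. No member of $S(\Pi)$ is a proper prefix of another. We separate the agent's part of the probability of $T$ from the world's part:
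$$\pi[T]=\prod_{i=1}^k\pi(a_i\mid s_0,a_1,\dots,s_{i-1}),\qquad M[T]=\prod_{i=1}^k{\Pr}_M[s_i\mid a_i,s_{i-1}].$$
We set $M[T]=0$ if $T$ violates a precondition of $M$. The success probability of $\pi$ is
$$V_M(\pi,\Pi)=\sum_{T\in S(\Pi)}\pi[T]\,M[T],$$
and we abbreviate $V_{M^*}$ to $V^*$. A mixture of policies is equivalent to a policy whose $\pi[T]$ is the corresponding average. Every policy is equivalent to a mixture of the finitely many deterministic ones.

### Planning from a Log of Successes

**Definition 1 (Source).** *A source consists of a distribution $\mathcal D$ over problems, a demonstrator policy $\pi_\Pi$ for each problem, and a filter $\kappa(\Pi,T)\in[0,1]$. A run draws $\Pi\sim\mathcal D$ and executes $\pi_\Pi$ in $M^*$. Failed runs are discarded. A run that succeeds along $T$ is logged with probability $\kappa(\Pi,T)$.*

Let $p>0$ be the probability that a run is logged. If all successes are kept, $p$ is the demonstrator's success rate. A log entry has the distribution
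$$Q(\Pi,T)=\frac1p\,\mathcal D(\Pi)\,\pi_\Pi[T]\,M^*[T]\,\kappa(\Pi,T),\qquad T\in S(\Pi).\tag{1}$$
The learner receives $m\ge1$ independent entries $(\Pi_i,T_i)$ from $Q$. Both the transitions and the problems in the log are biased.

A *strategy* $\sigma$ assigns a policy $\sigma_\Pi$ to each problem. It is evaluated on the unfiltered problem distribution:
$$v(\sigma)=\mathbb E_{\Pi\sim\mathcal D}\,V^*(\sigma_\Pi,\Pi).$$
We want a strategy with two properties.

1. **Safety.** On every problem, it attempts only actions that are applicable in $M^*$.
2. **Approximate completeness.** With probability $1-\delta$ over the log, $v(\sigma)\ge(1-\epsilon)p$.

### SAM+ Learning

SAM+ sets the precondition of an action to the intersection of the states in which it was used. It places confidence intervals around the empirical effect frequencies. The planner then maximizes a pessimistic success probability. On logs of successes this can fail almost completely.

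**Proposition 1.** *For every $\eta\in(0,1)$ there is a domain with independent effects and a source that keeps all successes, with $p\ge1-\eta$, such that the following holds. With probability tending to one as $m\to\infty$, the optimal policy for the SAM+ model has real success probability $\eta$.*

*Proof.* The fluents $g,h_a,h_b$ start false, the goal is $g$, and $L=2$. Action $a$ requires $\neg h_b$, adds $h_a$, and adds $g$ with probability $1-\eta$. Action $b$ requires $\neg h_a$ and $\neg h_b$, adds $h_b$, and adds $g$ with probability $\eta$. The demonstrator uses $b$ with probability $\eta$, and otherwise tries $a$ up to twice. Thus $p=\eta^2+(1-\eta)(1-\eta^2)\ge1-\eta$.

In the log, $b$ always adds $g$, while the frequency for $a$ tends to $(1+\eta)/(1+2\eta)<1$. As the intervals shrink, the learned value of starting with $b$ tends to one, and that of starting with $a$ stays bounded away from one. The planner therefore chooses $b$, after which no action is applicable. □

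The fault is not specific to these confidence intervals.

**Proposition 2.** *There are two domains with independent effects, with sources that have the same $Q$ and $p=1/5$, such that:*

*(a) If a learner's intervals contain the true probabilities with probability $1-\delta$ in both domains, then with probability $1-2\delta$ they certify success probability at most $5p/9$.*

*(b) In one of the domains, a learner that outputs a deterministic policy has success probability at most $5p/9$, with probability at least $1/2$.*

*Proof.* Take $L=1$ and two actions. One adds the goal surely, and the other with probability $1/9$. The domains differ in which action is weak. The demonstrator chooses the weak action with probability $9/10$, and all successes are kept. In both domains $p=1/5$ and each action makes up half of $Q$.

The learner's output therefore has the same distribution in both domains. In (a), both lower endpoints are at most $1/9$ with probability $1-2\delta$. In (b), some action is chosen with probability at most $1/2$, and we take the domain in which it is the strong one. □

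So we must allow intervals that miss the truth, and we must randomize.

## SAM-S: SAM Learning from Successes

In this section $M^*$ has independent effects.

### Interval Models

An *outcome* is a triple $j=(a,\ell,b)$ with $b\in\{0,1\}$. There are
$$n=4|A||F|$$
outcomes. For each $\ell\notin s$, a transition $(s,a,s')$ exhibits $(a,\ell,1)$ if $\ell\in s'$, and $(a,\ell,0)$ otherwise. Let $c_j(T)$ count the times $T$ exhibits $j$, so that $\|c(T)\|_1\le L|F|$. Let $x^*_j$ be the true probability of outcome $j$. If $T$ respects the true preconditions, then $M^*[T]=\prod_j(x_j^*)^{c_j(T)}$, with $0^0=1$.

An *interval model* $I$ consists of preconditions and numbers $x_j\ge0$ with $x_{a,\ell,1}+x_{a,\ell,0}\le1$. It is the PPDDL-IP model of Juba and Stern whose intervals are $[x_{a,\ell,1},\,1-x_{a,\ell,0}]$.

A trajectory is *legal* for a set of preconditions if it respects them. A policy is legal if it respects them at every history. Put $I[T]=\prod_jx_j^{c_j(T)}$ for legal $T$, and $I[T]=0$ otherwise. Define
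$$U_I(\Pi)=\max_\pi\sum_{T\in S(\Pi)}\pi[T]\,I[T].$$
This is the product-of-lower-bounds objective that Juba and Stern use to approximate maximin planning. It is also the optimal goal probability of an ordinary factored MDP, in which the unassigned mass $1-x_{a,\ell,1}-x_{a,\ell,0}$ leads to a dead end. In particular $U_I(\Pi)\le1$.

Fix a planner that, given $I$ and $\Pi$, returns a legal policy $\sigma^I_\Pi$ attaining this maximum. It may break ties by any fixed measurable rule. Write $v(I)=v(\sigma^I)$.

### The SAM-S Action Model

SAM-S takes the log, a confidence parameter $\delta\in(0,1)$, and a lower bound $p_0\in(0,p]$. Let
$$B=2+\ln\frac{2mL|F|}{\delta p_0},\qquad H=mL|F|B.$$

**Preconditions.** As in SAM learning, $\mathit{pre}(a)$ is the intersection of the logged states in which $a$ was applied. An action that was never applied gets all literals as preconditions.

**Effects.** Let $J$ be the set of outcomes exhibited in the log, and let $d=|J|$. Define the compact convex set
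$$\Lambda=\bigl\{\lambda\in[-B,0]^J:\ e^{\lambda_{a,\ell,1}}+e^{\lambda_{a,\ell,0}}\le1\text{ whenever both outcomes lie in }J\bigr\}.$$
It contains the cube $[-B,-1]^J$. If $d=0$, we regard it as a point of volume one. For $\lambda\in\Lambda$, the model $I_\lambda$ has the learned preconditions, $x_j=e^{\lambda_j}$ for $j\in J$, and $x_j=0$ otherwise.

SAM-S draws $\lambda$ from the density
$$\rho(\lambda)\ \propto\ \prod_{i=1}^m\frac{I_\lambda[T_i]}{U_{I_\lambda}(\Pi_i)},\qquad\lambda\in\Lambda,\tag{2}$$
and gives $I_\lambda$ to the planner. The draw is part of the strategy, whose success probability is therefore $\mathbb E_{\lambda\sim\rho}\,v(I_\lambda)$.

The numerator of (2) favors models that explain the log. The denominator penalizes models that promise more on a problem than the logged solution delivers. An apparently perfect shortcut that is seldom used in the log is therefore pushed toward a wide interval.

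Call a trajectory *admissible* if it is legal for the learned preconditions and exhibits only outcomes in $J$. Each $T_i$ is admissible. For $\lambda\in\mathbb R^J$ define
$$h_i(\lambda)=\ln\max_\pi\sum_{\text{admissible }T\in S(\Pi_i)}\pi[T]\,e^{\lambda\cdot c(T)},\qquad f_i(\lambda)=h_i(\lambda)-\lambda\cdot c(T_i).$$
With $\Phi=\sum_if_i$, the density (2) is proportional to $e^{-\Phi}$.

**Lemma 1.** *Each $f_i$ is convex and $2L|F|$-Lipschitz. On $\Lambda$ we have $0\le\Phi\le H$.*

*Proof.* The function $h_i$ is a maximum of finitely many log-sum-exp functions, one for each deterministic policy whose sum is nonzero. Each is convex, and its gradient is an average of count vectors. This gives the first claim.

The policy that follows the actions of $T_i$ shows that $h_i(\lambda)\ge\lambda\cdot c(T_i)$. On $\Lambda$ we also have $h_i\le0$ and $-\lambda\cdot c(T_i)\le L|F|B$. □

**Theorem 1 (Efficiency).** *Given an oracle for $U_I(\Pi)$, the density $\rho$ can be sampled within total variation distance $\zeta$ using a number of arithmetic operations and oracle calls polynomial in $m,|A|,|F|,L,B$ and $\ln(1/\zeta)$.*

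*Proof.* We use the following standard consequence of log-concave sampling (Lovász and Vempala 2006). Suppose a convex body in $\mathbb R^d$ has diameter at most $D$ and contains a known ball of radius $1/2$, and $\Phi$ is convex and $C$-Lipschitz. Then the density proportional to $e^{-\Phi}$ on the body can be sampled within distance $\zeta$ using $\mathrm{poly}(d,D,C,\ln(1/\zeta))$ operations, membership tests and evaluations of $\Phi$.

Here $\Lambda$ contains a cube of side $B-1\ge1$, and we can take $D=B\sqrt d$ and $C=2mL|F|$. One evaluation of $\Phi$ takes $m$ oracle calls. □

Taking $\zeta=\epsilon p_0$ changes the success probability by at most $\epsilon p$, so we analyze exact sampling.

### SAM-S is Safe

**Theorem 2 (Safety).** *A policy that is legal for the learned preconditions never attempts an action that is inapplicable in $M^*$.*

*Proof.* This is the argument of Stern and Juba (2017), which filtering does not affect. Every logged state in which $a$ was applied contains $\mathit{pre}_{M^*}(a)$. Hence $\mathit{pre}(a)\supseteq\mathit{pre}_{M^*}(a)$. □

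### SAM-S is Approximately Complete

**Theorem 3 (Approximate completeness).** *Suppose $M^*$ has independent effects. For every source with $p\ge p_0$, with probability at least $1-\delta$ over the log,*
$$\mathbb E_{\lambda\sim\rho}\,v(I_\lambda)\ \ge\ p\cdot\exp\left(-\frac{n(3+\ln H)+\ln(2/\delta)}{m}\right).$$
*In particular, success probability $(1-\epsilon)p$ is obtained from*
$$m=O\left(\frac1\epsilon\left(n\ln\frac{nL\ln(e/(\delta p_0))}{\epsilon}+\ln\frac1\delta\right)\right)$$
*log entries, where $n=4|A||F|$.*

The proof does not estimate $M^*$. It uses a quantity $Y$ whose expectation on a log entry is at most $v/p$, and shows that SAM-S makes the average of $\ln Y$ over the log almost nonnegative.

**Definition 2.** *A function $Z(\Pi,T)\ge0$ is a* $C$-forecast *if $\sum_{T\in S(\Pi)}\pi[T]Z(\Pi,T)\le C$ for every problem $\Pi$ and every policy $\pi$.*

The condition covers every policy, so it covers the unknown demonstrator.

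**Lemma 2.** *Let $\sigma$ be a strategy and $Z$ a $C$-forecast. On the support of $Q$, put*
$$Y(\Pi,T)=\frac{V^*(\sigma_\Pi,\Pi)\,Z(\Pi,T)}{M^*[T]}.$$
*Then $\mathbb E_QY\le C\,v(\sigma)/p$. This holds for any $M^*$, with or without independent effects.*

*Proof.* Substitute (1), cancel $M^*[T]$, and use $\kappa\le1$:
$$\mathbb E_QY\le\frac1p\sum_\Pi\mathcal D(\Pi)\,V^*(\sigma_\Pi,\Pi)\sum_{T\in S(\Pi)}\pi_\Pi[T]\,Z(\Pi,T)\le\frac{C\,v(\sigma)}p.\qquad\square$$

For every interval model $I$, the ratio $I[T]/U_I(\Pi)$ is a $1$-forecast, where we read it as zero if $U_I(\Pi)=0$. Hence
$$Y_I(\Pi,T)=\frac{V^*(\sigma^I_\Pi,\Pi)\,I[T]}{U_I(\Pi)\,M^*[T]}\qquad\text{satisfies}\qquad\mathbb E_QY_I\le\frac{v(I)}p.\tag{3}$$

Let $\theta=(\ln x_j^*)_{j\in J}$ be the true parameters of the observed outcomes.

**Lemma 3.** *With probability at least $1-\delta/2$, we have $\theta\in\Lambda$.*

*Proof.* Only the constraints $\theta_j\ge-B$ can fail. Call $j$ rare if $x_j^*<e^{-B}$. Since $e^{-B}<1/2$, at most one of two complementary outcomes is rare. An unfiltered run therefore exhibits a rare outcome with probability at most $L|F|e^{-B}$. A log entry does so with probability at most $L|F|e^{-B}/p\le\delta/(2m)$. Take a union bound over the entries. □

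The next lemma bounds the real performance of the planner's policy, however far $\lambda$ is from $\theta$.

**Lemma 4.** *For each $i$ and almost every $\lambda\in\Lambda$,*
$$\ln Y_{I_\lambda}(\Pi_i,T_i)\ \ge\ \nabla f_i(\lambda)\cdot(\theta-\lambda).$$

*Proof.* The convex function $h_i$ is differentiable almost everywhere. Fix such a point $\lambda$, and let $\pi$ be the planner's policy for $I_\lambda$ and $\Pi_i$. For $\lambda'\in\mathbb R^J$, put
$$g(\lambda')=\ln\sum_{\text{admissible }T\in S(\Pi_i)}\pi[T]\,e^{\lambda'\cdot c(T)}.$$
The function $g$ is smooth and convex. We have $g\le h_i$ everywhere, with equality at $\lambda$, so $\nabla g(\lambda)=\nabla h_i(\lambda)$.

By Theorem 2, admissible trajectories respect the true preconditions, so $M^*[T]=e^{\theta\cdot c(T)}$ for each of them. Counting only these successes gives
$$\ln V^*(\pi,\Pi_i)\ \ge\ g(\theta)\ \ge\ h_i(\lambda)+\nabla h_i(\lambda)\cdot(\theta-\lambda).$$
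By (3),
$$\ln Y_{I_\lambda}(\Pi_i,T_i)=\ln V^*(\pi,\Pi_i)-h_i(\lambda)-c(T_i)\cdot(\theta-\lambda).$$
Combine the two displays and use $\nabla f_i=\nabla h_i-c(T_i)$. □

Summed over the log, this lower bound is $\nabla\Phi(\lambda)\cdot(\theta-\lambda)$. It can be very negative for a particular $\lambda$. Its average under $\rho$, however, is bounded below independently of $m$ and of the location of $\theta$ in $\Lambda$.

**Lemma 5.** *(a) For every $\theta\in\Lambda$, $\ \mathbb E_\rho[\nabla\Phi(\lambda)\cdot(\theta-\lambda)]\ge-d$.*

*(b) For every $\lambda\in\Lambda$, $\ \rho(\lambda)\le eH^d/\mathrm{vol}(\Lambda)$.*

*Proof.* (a) For $s\in(0,1)$, the map $\lambda\mapsto\lambda+s(\theta-\lambda)$ sends $\Lambda$ into itself and has Jacobian $(1-s)^d$. A change of variables gives
$$\mathbb E_\rho\exp\bigl(\Phi(\lambda)-\Phi(\lambda+s(\theta-\lambda))\bigr)\le(1-s)^{-d}.$$
By Jensen's inequality,
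$$\mathbb E_\rho\,\frac{\Phi(\lambda+s(\theta-\lambda))-\Phi(\lambda)}s\ \ge\ \frac{d\ln(1-s)}s.$$
Let $s\to0$. Dominated convergence applies because $\Phi$ is Lipschitz and $\Lambda$ is bounded.

(b) Let $\lambda^\circ$ minimize $\Phi$ on $\Lambda$. The set $\lambda^\circ+(\Lambda-\lambda^\circ)/H$ lies in $\Lambda$ and has volume $H^{-d}\mathrm{vol}(\Lambda)$. By Lemma 1 and convexity, $\Phi\le\Phi(\lambda^\circ)+1$ on this set. Hence
$$\int_\Lambda e^{-\Phi}\ge H^{-d}\,\mathrm{vol}(\Lambda)\,e^{-\Phi(\lambda^\circ)-1},$$
while $e^{-\Phi}\le e^{-\Phi(\lambda^\circ)}$ throughout $\Lambda$. □

*Proof of Theorem 3.* Define a distribution $\nu$ over interval models that does not depend on the log. Choose the preconditions uniformly among their $2^{n/2}$ possibilities. Choose $J$ uniformly among the $2^n$ sets of outcomes. Then choose $\lambda$ uniformly from the corresponding $\Lambda$.

By (3), the independence of the entries, and Tonelli's theorem,
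$$W=\int_{\{v(I)>0\}}\left(\frac p{v(I)}\right)^m\prod_{i=1}^mY_I(\Pi_i,T_i)\,d\nu(I)$$
has expectation at most one. By Markov's inequality and Lemma 3, with probability $1-\delta$ we have both $W\le2/\delta$ and $\theta\in\Lambda$. Fix such a log.

By Lemma 5(b), the distribution of $I_\lambda$ under $\rho$ has density at most $R=2^{3n/2}eH^d$ with respect to $\nu$. Lemma 4 shows that $V^*(\sigma^{I_\lambda}_{\Pi_1},\Pi_1)>0$, and hence $v(I_\lambda)>0$, for almost every $\lambda$. Therefore
$$\mathbb E_\rho\left[\left(\frac p{v(I_\lambda)}\right)^m\prod_iY_{I_\lambda}(\Pi_i,T_i)\right]\le\frac{2R}\delta.$$
Jensen's inequality gives
$$m\,\mathbb E_\rho\ln\frac p{v(I_\lambda)}+\mathbb E_\rho\sum_i\ln Y_{I_\lambda}(\Pi_i,T_i)\le\ln\frac{2R}\delta.$$
Both integrands are bounded below, so the expectations are well defined. By Lemmas 4 and 5(a), the second term is at least $-d$. Since $d\le n$ and $n\ge4$, we have $d+\ln R\le n(3+\ln H)$. Thus
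$$\mathbb E_\rho\ln\frac{v(I_\lambda)}p\ \ge\ -\frac{n(3+\ln H)+\ln(2/\delta)}m.$$
A further application of Jensen's inequality proves the first claim. The second follows from $e^{-\epsilon}\ge1-\epsilon$ by solving for $m$. □

### SAM-S is Nearly Optimal

The dependence on $|A||F|/\epsilon$ is necessary even when no run is discarded. The proof adapts the usual PAC lower bound (Ehrenfeucht et al. 1989).

**Theorem 4 (Lower bound).** *Let $k,r\ge1$ and $0<\epsilon<1/8$. There are $2^{kr}$ deterministic models with $|A|=2k$ and $|F|=r+\lceil\log_2k\rceil$, each with a source having $L=1$ and $p=1$, such that the following holds. For every learner given $m\le kr/(32\epsilon)$ entries, on one of these models its strategy has $v<1-\epsilon$ with probability at least $2/7$.*

*Proof.* Use $r$ target fluents, and let the other fluents encode an index $j\in\{1,\dots,k\}$ that never changes. The actions $a_{j,0}$ and $a_{j,1}$ require index $j$. For each target $f$, an independent uniform bit $b_{jf}$ determines which of the two adds $f$.

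Problem $\Pi_{jf}$ has index $j$, goal $f$, and all other targets initially true. Give each such problem probability $8\epsilon/(kr)$, and put the remaining mass on a problem whose goal already holds. The demonstrator takes the correct action and all runs are kept. An entry for $\Pi_{jf}$ reveals only $b_{jf}$.

Each $\Pi_{jf}$ is missing from the log with probability at least $3/4$. In that case the learner fails on it with probability at least $1/2$. The total failure mass $X$ on these problems thus satisfies $\mathbb EX\ge3\epsilon$ and $X\le8\epsilon$, so $\Pr[X>\epsilon]\ge2/7$. The same bound holds for some fixed choice of the bits. □

When $r\ge\lceil\log_2k\rceil$, we have $kr\ge|A||F|/4$.

## Beyond Independent Effects

Now let $\mathcal M$ be any set of $N$ action models that contains $M^*$. Preconditions are still conjunctive, but the transition probabilities are unrestricted. For example, $\mathcal M$ may consist of all grounded PPDDL domains with such preconditions and at most $b$ bits, so that $\ln N=O(b)$. Their effects may be nested, conditional and correlated, and may include exogenous events written into every action.

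Lemma 4 relied on convexity, which is no longer available. We replace it by a policy that serves many weighted models at once. Fix an integer $K\ge1$, and let $\gamma=L\ln|A|/K$.

### Planning for Many Models at Once

Fix preconditions, a probability vector $w$ on $\mathcal M$, and a problem $\Pi$, which we omit from the notation. Call $M$ *live* if $w(M)>0$ and $M[T]>0$ for some legal $T\in S(\Pi)$. Let $S^+$ be the set of legal $T\in S(\Pi)$ with $M[T]>0$ for some live $M$.

If no model is live, the policy $\sigma$ quits. Otherwise, let $\mu_0$ choose uniformly among the legal actions, quitting if there are none. Obtain $\mu_{k+1}$ from $\mu_k$ as follows.

1. Draw a live $M$ with probability proportional to $w(M)$. Draw an execution of $\mu_k$ in $M$ conditioned on success. Call the resulting trajectory distribution $P_k$.
2. Let $\mu_{k+1}(a\mid h)$ be the probability under $P_k$ that history $h$ is followed by $a$. At histories that $P_k$ never reaches, quit.

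By induction, every $\mu_k$ is legal and positive on $S^+$, and $P_k$ has support $S^+$. So the conditioning is well defined. Let $\sigma$ be the uniform mixture of $\mu_0,\dots,\mu_{K-1}$. For legal $T$, define
$$Z(\Pi,T)=\sum_{M\text{ live}}w(M)\,\frac{M[T]}{V_M(\sigma,\Pi)},\tag{4}$$
and let $Z(\Pi,T)=0$ for other $T$.

**Lemma 6.** *$Z$ is an $e^\gamma$-forecast.*

*Proof.* Fix $\Pi$. We may assume that some model is live. Let $\omega\le1$ be the total weight of the live models, and define $Z_k$ by (4) with $\mu_k$ in place of $\sigma$. For $T\in S^+$, step 1 gives
$$P_k(T)=\mu_k[T]\,Z_k(T)/\omega.$$

Let $E_k[T]$ be the product, along $T$, of the probabilities under $P_k$ of each next state given the history and action. Since $S(\Pi)$ is prefix-free, the chain rule gives $P_k(T)=\mu_{k+1}[T]\,E_k[T]$. Consequently
$$Z_k(T)\le\frac{\mu_{k+1}[T]}{\mu_k[T]}\,E_k[T].\tag{5}$$
The factors of $E_k$, extended arbitrarily where undefined, are the transition probabilities of a history-dependent environment. Thus $\sum_{T\in S^+}\pi[T]E_k[T]\le1$ for every policy $\pi$.

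By the arithmetic–geometric mean inequality, $V_M(\sigma)\ge\prod_{k<K}V_M(\mu_k)^{1/K}$. Substitute this into (4), and apply Hölder's inequality to the sum over $M$. Then apply (5), whose ratios telescope:
$$Z(T)\le\prod_{k<K}Z_k(T)^{1/K}\le\left(\frac{\mu_K[T]}{\mu_0[T]}\right)^{1/K}\prod_{k<K}E_k[T]^{1/K}\le\frac{e^\gamma}K\sum_{k<K}E_k[T].$$
The last step uses $\mu_0[T]\ge|A|^{-L}$ and the arithmetic–geometric mean inequality again. Multiply by $\pi[T]$ and sum over $S^+$, outside of which $Z$ vanishes. □

### Learning an Arbitrary Class

The learner makes one pass over the log. It starts with uniform weights $w_1$, and with all literals as preconditions of every action. Before entry $t$, the construction above defines a strategy $\sigma^t$ and a forecast $Z_t$ from the current weights and preconditions.

- If $T_t$ is not legal, the learner keeps its weights. It intersects the precondition of each action with the states in which $T_t$ uses that action.
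- If $T_t$ is legal, the learner keeps its preconditions. Models that are not live for $\Pi_t$ get weight zero, and live models get
$$w_{t+1}(M)=\frac{w_t(M)\,M[T_t]}{V_M(\sigma^t_{\Pi_t},\Pi_t)\,Z_t(\Pi_t,T_t)}.\tag{6}$$

By (4), the new weights sum to one. Since $M^*[T_t]>0$, induction shows that $M^*$ keeps positive weight and is live in every legal round. In particular, the denominator of (6) is positive.

The output $\bar\sigma$ is the uniform mixture of $\sigma^1,\dots,\sigma^m$.

**Theorem 5 (Safety and approximate completeness, general classes).** *Suppose $M^*\in\mathcal M$ and $|\mathcal M|=N$. Then $\bar\sigma$ never attempts an inapplicable action. For every source, with probability at least $1-\delta$,*
$$v(\bar\sigma)\ \ge\ p\,e^{-\gamma}\left(1-\frac{\ln N+2|A|(|F|+1)+3\ln(2/\delta)}m\right).$$

Taking $K$ large makes $\gamma$ as small as desired. The sample size thus depends on neither the horizon nor $p$. By Theorem 4, the order $(\ln N)/\epsilon$ cannot be improved in general.

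*Proof.* Safety follows as in Theorem 2.

Let $u_t$ be the probability, given the earlier entries, that $T_t$ is not legal. Put $Y_t=w_t(M^*)/w_{t+1}(M^*)$. These ratios telescope, so
$$\prod_{t=1}^mY_t\ge w_1(M^*)=1/N.\tag{7}$$
If $T_t$ is not legal, then $Y_t=1$. If it is legal, (6) shows that $Y_t$ is the quantity of Lemma 2 for $\sigma^t$ and $Z_t$. Lemmas 2 and 6 therefore give
$$\mathbb E[Y_t\mid\text{earlier entries}]\ \le\ y_t:=e^\gamma\,v(\sigma^t)/p+u_t.$$
Here $y_t>0$ because $Y_t>0$. It follows that $\mathbb E\prod_t(Y_t/y_t)\le1$. By Markov's inequality and (7), with probability $1-\delta/2$,
$$\sum_t(y_t-1)\ \ge\ \sum_t\ln y_t\ \ge\ -\ln\frac{2N}\delta.\tag{8}$$

It remains to bound $\sum_tu_t$. Let $\xi_t$ indicate that $T_t$ is not legal. Every such round shrinks some precondition. The first change to a precondition leaves at most $|F|$ literals, so $\sum_t\xi_t\le|A|(|F|+1)$. Also,
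$$\mathbb E[e^{-\xi_t}\mid\text{earlier entries}]=1-(1-e^{-1})u_t\le e^{-u_t/2}.$$
Hence $\mathbb E\exp\sum_t(u_t/2-\xi_t)\le1$, and with probability $1-\delta/2$,
$$\sum_tu_t\le2|A|(|F|+1)+2\ln(2/\delta).$$
Substitute this into (8), and use $v(\bar\sigma)=\frac1m\sum_tv(\sigma^t)$. □

The argument does not need the entries to come from the same source. This gives a guarantee for goals that change over time.

**Theorem 6 (Changing goals).** *Suppose $M^*\in\mathcal M$, and the learner is given the true preconditions and uses them throughout. Before each round $t$, an adversary who knows the past chooses a source with logging probability $p_t>0$, from which entry $t$ is drawn. Let $v_t$ be the success probability of $\sigma^t$ on that source's problem distribution. With probability at least $1-\delta$,*
$$\prod_{t=1}^mv_t\ \ge\ \frac\delta N\,e^{-\gamma m}\prod_{t=1}^mp_t.$$

*Proof.* Every entry is legal. Lemmas 2 and 6, applied to the current source, bound the conditional expectation of $Y_t$ by $y_t=e^\gamma v_t/p_t$. Apply Markov's inequality to $\prod_t(Y_t/y_t)$, and use (7). □

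In particular, each round may pose a single arbitrary problem, on which the learner is evaluated before it sees that round's solution.

The learner sums over exponentially many models and trajectories. Its worst-case complexity is nevertheless no higher than that of planning.

**Theorem 7 (Space).** *Let $\mathcal M$ consist of the grounded PPDDL domains over $F$ and $A$ with conjunctive preconditions and at most $b$ bits. Given the log and a problem, the action probabilities of each policy mixed in $\bar\sigma$ can be computed at any history, to relative error $\zeta$, in space polynomial in $b,|A|,|F|,L,K,m$ and $\ln(1/\zeta)$.*

*Proof.* A transition probability is a rational number of polynomial length. It can be computed in polynomial space by enumerating the choices in the probabilistic effects.

All weights, values and action probabilities are obtained from these numbers in $O(mK)$ stages. A stage uses sums of exponentially many nonnegative terms, products of $O(L)$ terms, quotients, and tests for zero. Expanding the sums as binary trees gives a circuit of polynomial depth $D$. Its gates have names of polynomial length, from which their inputs can be computed.

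There are no subtractions. In floating-point evaluation, zeros are therefore exact. At each level, the error in the logarithm of a positive value at most doubles, apart from one rounding error. The magnitude of that logarithm also at most doubles, apart from an additive constant. So mantissas and exponents of length polynomial in $D$, the input size and $\ln(1/\zeta)$ suffice. Depth-first evaluation uses polynomial space. □

Probabilistic propositional planning with a polynomial horizon is PSPACE-complete (Littman 1997). Hence this learner can also be implemented in polynomial time with a planning oracle, although only through a generic reduction.

### Two Consequences

**Complete logs.** Suppose we are given $m'$ unfiltered runs with their goals, and we discard the failures. If $p\le\epsilon$, success probability $p-\epsilon$ is trivial. Otherwise take $p_0=\epsilon$. For $m'\ge8\ln(1/\delta)/\epsilon$, a Chernoff bound leaves $m\ge pm'/2$ entries with probability $1-\delta$. Given their number, these entries are independent draws from $Q$.

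A relative loss of $C/m$ is then an additive loss of at most $2C/m'$. So SAM-S attains $p-\epsilon$ from $\tilde O(|A||F|/\epsilon)$ runs. Juba and Stern's bound for SAM+ is $\tilde O(|A|^2|F|^3L^2/\epsilon^4)$, and it additionally provides valid intervals.

**Approximate models.** Suppose $M^*$ lies outside the assumed class, but some $M$ in it satisfies $e^{-\eta}M[T]\le M^*[T]\le e^\eta M[T]$ for all trajectories of length at most $L$. Then $Q$ also arises from $M$, with the filter $\kappa\,e^{-\eta}M^*[T]/M[T]$ and logging probability $e^{-\eta}p$. Since $V^*\ge e^{-\eta}V_M$, the bounds of Theorems 3 and 5 hold with an extra factor $e^{-2\eta}$. For Theorem 3 this requires $p_0\le e^{-\eta}p$.

## Related Work

The problem, the interval representation and the planning objective come from Juba and Stern (2022). The rule for preconditions is due to Stern and Juba (2017), and was extended to lifted domains by Juba, Le, and Stern (2021). Deng and Juba (2026) learn effects of constant support in polynomial time. Pessimistic offline reinforcement learning handles general model classes (Uehara and Sun 2022). The stochastic methods among these require recorded transitions to follow the true dynamics.

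It is well known that conditioning on success makes the dynamics look too favorable (Levine 2018; Paster, McIlraith, and Ba 2022). It is also known that exactly imitating the actions of successful runs does not lower the success rate (Dayan and Hinton 1997). Russo (2026) characterizes this improvement, and bounds the effect of imitation error using a distribution-shift ratio. Brun and Sun (2026) study the convergence of its iteration. Finite-sample guarantees for such cloning depend on a policy class that contains the policy being copied (Foster, Block, and Misra 2024). We restrict only the domain, and our bounds contain no distribution-shift ratio.

Apprenticeship learning matches an arbitrary demonstrator under an unknown reward, given the dynamics or fair samples of them (Abbeel and Ng 2004; Syed and Schapire 2007). The closest result we know is that of Joshi et al. (2025). They learn from demonstrations in one-step problems with a reward class of size $N$. Their rate is $(\log N)/\epsilon$ for an optimal demonstrator and $(\log N)/\epsilon^2$ in general. Their setting with always-correct answers corresponds to ours with $L=1$, deterministic outcomes and $p=1$. There, selecting for success introduces no bias.

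Truncated statistics recovers parameters from selectively observed data, given access to the selection rule or assumptions on it (Daskalakis et al. 2018). In our setting, Proposition 2 rules out parameter recovery.

Several of our tools have earlier sources.

- Biasing a likelihood by the optimal value goes back to Kumar and Becker (1982), with the optimistic sign. Rigter, Lacerda, and Hawes (2022) use a pessimistic bias.
- The loss $f_i$ resembles the loss of maximum margin planning (Ratliff, Bagnell, and Zinkevich 2006). Sampling from it resembles Bayesian inverse reinforcement learning (Ramachandran and Amir 2007).
- Lemma 5 uses standard scaling arguments for log-concave densities (Blum and Kalai 1999; Kalai and Vempala 2006). The change of measure in Theorem 3 is PAC-Bayesian (McAllester 1999).
- The iteration behind Lemma 6 is a sequential version of Cover's (1984) algorithm for log-optimal portfolios. The lemma is an approximate form of their optimality condition (Bell and Cover 1980).

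## Conclusion and Future Work

A log of successes does not reveal how a stochastic domain behaves, but it contains enough to match the demonstrator who produced it. The key step is to divide each model's likelihood by a success probability computed by the learner. The result is a valid forecast for every possible demonstrator. This gives a nearly optimal learner for independent effects that is efficient given a planner, and a logarithmic sample bound for every finite model class.

Our completeness guarantees are averages over problems, or products over rounds. They make no promise about one particular problem. Our safety guarantee concerns applicability, and does not rule out dead ends.

Several questions remain. Can independent effects be learned from successes in polynomial time without calling a planner? Can the logarithm in Theorem 3 be removed? Which classes of correlated effects admit a method as direct as (2)? Finally, how much information about the discarded runs is needed before success probabilities can be certified again?
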